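\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sy}{\mathrm{S}}
\newcommand{\QS}{\mathrm{QS}}
\newcommand{\OQS}{\mathrm{OQS}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\Ro}{R_{\mathrm{ord}}}
\newcommand{\Rn}{R_{\mathrm{nom}}}

\title{How far can separability fail? Sharp finite-sample inequalities\\
for the decomposition of symmetry in contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete symmetry of an $r^T$ table is equivalent to ordinal quasi-symmetry together with equality of marginal means. Under symmetry, its likelihood ratio statistic is asymptotically the sum of the statistics for the two components. We ask by what factor it can exceed that sum in an arbitrary table. For square tables with equally spaced scores, the largest factor is exactly $C_r=\log 2/\log\{r/(r-1)\}$. The same constant is sharp for Caussinus' decomposition into quasi-symmetry and marginal homogeneity. In fact, the conditional statistic for marginal homogeneity always lies between $0.655\ldots$ and $C_r$ times the unconditional one. For $T$-way tables, the largest factor for the ordinal decomposition is $\{1+o(1)\}TC_r$ as $T\to\infty$, uniformly in $r$. For general scores, the constant depends only on the smallest gap between them. The inequalities hold for every sample size, allow empty cells, and do not assume that any model is true.
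\end{abstract}

\section{Introduction}\label{intro}

Contingency tables whose classifications share the same categories arise whenever one response is recorded several times on a subject. Crossover trials and panel surveys are common sources. The first hypothesis examined in such data is usually symmetry. When it is rejected, the analyst splits it into two weaker hypotheses and tests each of them to locate the cause. This is useful only if a large departure from symmetry must appear in at least one of the two tests.

Let $\bm X=(X_1,\dots,X_T)$ take values in $\{1,\dots,r\}^T$, where $r,T\ge2$, and write $\pi_{\bm i}=\Pr(\bm X=\bm i)$. Let $A(\bm i)$ be the set of rearrangements of the cell $\bm i=(i_1,\dots,i_T)$. The \textit{complete symmetry} (S) model states that $\pi$ is constant on every $A(\bm i)$. The \textit{marginal homogeneity} (MH) model states that $X_1,\dots,X_T$ have the same distribution. The \textit{quasi-symmetry} (QS) model is
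\[
 \log\pi_{\bm i}=\lambda_1(i_1)+\dots+\lambda_T(i_T)+\psi_{A(\bm i)} .
\]
For ordered categories, fix scores $u_1<\dots<u_r$. The \textit{ordinal quasi-symmetry} (OQS) model is the case $\lambda_t(j)=\beta_tu_j$, and the \textit{marginal moment equality} (ME) model states that $\E(u_{X_t})$ does not depend on $t$. Neither model changes under an affine change of scores, so we take $u_1=0$ and $u_r=1$.

\citet{caussinus} showed for square tables that S is the intersection of QS and MH, and \citet{bhapkar} treated general $T$. For ordinal tables, \citet{kateri} and \citet{agresti} paired OQS with MH. \citet{saigusa} for $T=2$, and \citet{okahara} for general $T$, showed that ME suffices in place of MH. They also proved that the likelihood ratio statistics satisfy
\begin{equation}\label{sep}
 G^2(\Sy)=G^2(\OQS)+G^2(\ME)+o_p(1)\quad\text{under S},
\end{equation}
so that the hypotheses are separable in the sense of \citet{aitchison}; see also \citet{darroch}. Related asymptotic partitions were studied by \citet{lang}, \citet{tomizawa} and \citet{okahara2}. An exact partition is known for a different pair of hypotheses \citep{read}, and \citet{nakamura} studied QS in Aitchison geometry, with geometric margins.

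Equation \eqref{sep} assumes symmetry, but the decomposition is used after symmetry has been rejected. \citet{okahara} simulated the ratio $G^2(\Sy)/\{G^2(\OQS)+G^2(\ME)\}$ under asymmetric distributions and found that it moves away from one. This leads us to ask for the values of
\[
 \Ro=\sup\frac{G^2(\Sy)}{G^2(\OQS)+G^2(\ME)},\qquad
 \Rn=\sup\frac{G^2(\Sy)}{G^2(\QS)+G^2(\MH)},
\]
where the suprema are over all nonsymmetric $r^T$ tables of counts. We know of no earlier bound on either quantity. Define
\[
 \gamma=\min_j(u_{j+1}-u_j),\qquad C(\gamma)=\frac{\log2}{\log(1+\gamma)},\qquad
 C_r=C\Bigl(\frac1{r-1}\Bigr).
\]

This paper has three aims. The first is to prove that $\Ro=C(\gamma)$ and $\Rn=C_r$ for square tables. The second is to obtain the best universal constant in the reverse comparison of conditional and unconditional tests. The third, and the main one, is to prove for multi-way tables that
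\[
 \Ro=T\,C(\gamma)\,\{1+O(T^{-1/4}\log T)\}
\]
uniformly in $r$ and the scores. Section \ref{pre} expresses the statistics as divergences and constructs unfavorable tables. Section \ref{square} treats square tables, and Section \ref{multi} treats multi-way tables. Section \ref{exa} gives examples, and Section \ref{fin} discusses what remains open.

\section{Goodness-of-fit statistics based on divergence}\label{pre}

Let $p$ be the table of sample proportions from $n$ observations. Write $I(P:Q)=\sum P\log(P/Q)$ for the Kullback--Leibler divergence and $\E_P$ for expectation under $P$. For a model M,
\[
 G^2(\mathrm M)=2n\,d(\mathrm M),\qquad d(\mathrm M)=\inf_{\pi\in\mathrm M}I(p:\pi).
\]
As usual, $G^2(\Sy|\mathrm M)=G^2(\Sy)-G^2(\mathrm M)$. For each of our five models, the infimum is the same over its strictly positive members and over its compact closure. The first description makes $d(\mathrm M)$ upper semicontinuous in $p$, and the second makes it lower semicontinuous. Hence $d(\mathrm M)$ is continuous, and we may let $p$ be any probability table.

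We repeatedly use the Gibbs inequality
\begin{equation}\label{gibbs}
 \E_P(h)\le I(P:Q)+\log \E_Q(e^h),
\end{equation}
in which $h$ may take the value $-\infty$. In particular,
\begin{equation}\label{dual}
 \E_\nu(e^h)\le1\ \text{ for all }\nu\in\mathrm M
 \quad\Longrightarrow\quad \E_p(h)\le d(\mathrm M).
\end{equation}

Let $\pi^S_{\bm i}$ be the average of $\pi$ over $A(\bm i)$. A QS table has the form $\pi=\pi^Se^{\ell}$, where $\pi^S$ is an arbitrary positive symmetric table and
\[
 \ell(\bm i)=\sum_t\lambda_t(i_t)-\log\Bigl\{\frac1{\#A(\bm i)}
 \sum_{\bm j\in A(\bm i)}\exp\sum_t\lambda_t(j_t)\Bigr\}.
\]
We have $d(\Sy)=I(p:p^S)$ and $I(p:\pi)=d(\Sy)+I(p^S:\pi^S)-\E_p(\ell)$. Therefore
\begin{equation}\label{cond}
 d(\Sy)-d(\QS)=\sup_{\lambda}\E_p(\ell),\qquad
 d(\Sy)-d(\OQS)=\sup_{\beta}\E_p(\ell).
\end{equation}

We now construct two tables. Let $\bm c(j,j')$ be the cell whose first $\lfloor T/2\rfloor$ coordinates equal $j$ and whose other coordinates equal $j'$. Put $N=\binom T{\lfloor T/2\rfloor}$.

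First, choose $j$ with $u_{j+1}-u_j=\gamma$ and concentrate $p$ on $\bm c(j,j+1)$. Then $d(\Sy)=\log N$. Take $\beta_t=0$ in the first group of coordinates and let a common $\beta_t$ tend to infinity in the second. This shows that $d(\OQS)=0$. The table with mass $1/(1+\gamma)$ on $\bm c(j,j+1)$ and the remaining mass on $\bm c(r,1)$ satisfies ME, so $d(\ME)\le\log(1+\gamma)$. Equality follows from \eqref{dual} with $h=\log(1+u_{X_T}-u_{X_1})$.

Second, let $p$ be uniform on $\bm c(1,2),\dots,\bm c(r-1,r)$. Again $d(\Sy)=\log N$, and the same limit gives $d(\QS)=0$. The uniform table on these cells and $\bm c(r,1)$ satisfies MH. Together with the same $h$ for equally spaced scores, this gives $d(\MH)=\log\{r/(r-1)\}$. We have proved the following lemma.

\begin{lem}\label{lower}
For all $r,T\ge2$, we have $\Ro\ge C(\gamma)\log_2N$ and $\Rn\ge C_r\log_2N$. These values of the ratios occur in tables with $G^2(\OQS)=0$ and $G^2(\QS)=0$, respectively.
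\end{lem}

\section{Sharp inequalities for square tables}\label{square}

Consider the case $T=2$. Then
\[
 e^{\ell(i,j)}=1+\tanh(a_i-a_j),\qquad a_i=\{\lambda_1(i)-\lambda_2(i)\}/2 .
\]
The vector $a$ is arbitrary under QS and is a multiple of $u$ under OQS.

\subsection{Upper bound for the conditional statistic}

In view of \eqref{dual}, we look for a power of $e^\ell$ whose expectation is at most one throughout the marginal model. For $0<\gamma\le1$, put $m=1/\gamma$, $\alpha=\log_2(1+\gamma)=1/C(\gamma)$ and
\[
 \phi(x)=(1+\tanh x)^\alpha,\qquad\text{so that}\qquad
 \phi'(x)=\alpha e^{(\alpha-1)x}(\cosh x)^{-1-\alpha}.
\]
Note that $\gamma\le\alpha\le1$. Since $(\log\phi')'=\alpha-1-(1+\alpha)\tanh x$, there is $x_0\le0$ such that $\phi$ is convex on $(-\infty,x_0]$ and concave on $[x_0,\infty)$.

We first show that
\begin{equation}\label{two}
 F(x):=m\phi(x)+\phi(-mx)\le m+1\qquad(x\ge0).
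\end{equation}
This is an identity if $m=1$, so let $m>1$. We have $F(0)=F(\infty)=m+1$, and $F'$ has the sign of
\[
 g(x)=\log\frac{\phi'(x)}{\phi'(-mx)}
 =-(1-\alpha)(m+1)x+(1+\alpha)\log\frac{\cosh mx}{\cosh x}.
\]
The function $g''$ has the sign of $m-\cosh(mx)/\cosh x$, which is first positive and then negative. Also $g'(0)<0$ and $g'(\infty)=2(\alpha m-1)\ge0$. Thus $g'$ is first negative and then positive. Since $g(0)=0$, the function $g$ starts negative and changes sign at most once. Hence $F$ is bounded by its values at the two ends, which proves \eqref{two}.

It follows that
\begin{equation}\label{slope}
 \frac{\phi(x)-1}{x}\le\frac{1-\phi(-y)}{y}\qquad(x>0,\ 0<y\le mx).
\end{equation}
Indeed, suppose that $y=m'x$ with $1\le m'\le m$. Apply \eqref{two} with $m'$ and its exponent $\log_2(1+1/m')\ge\alpha$, and then lower the exponent to $\alpha$ by Jensen's inequality. If $y<x$, concavity on $[0,\infty)$ reduces \eqref{slope} to the case $y=x$.

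Suppose that $\nu$ satisfies ME and $a=\beta u$ with $\beta\ne0$. The positive values of $a_i-a_j$ are at least $|\beta|\gamma$, and the negative values are at least $-|\beta|$. By \eqref{slope}, there is a number $\theta$ such that $\phi(a_i-a_j)\le1+\theta(a_i-a_j)$ for all $i,j$. Therefore $\E_\nu\phi(a_{X_1}-a_{X_2})\le1$.

Next suppose that $\nu$ satisfies MH and $a$ is arbitrary, and take $m=r-1$. The table $\nu$ is a circulation on $r$ vertices. It is therefore a mixture of uniform distributions on the edges of simple directed cycles, including loops. To obtain the same conclusion, it suffices to show that
\begin{equation}\label{cycle}
 \phi(x_1)+\dots+\phi(x_l)\le l\qquad\text{if } x_1+\dots+x_l=0\text{ and } l\le r .
\end{equation}
If two of the $x_i$ are below $x_0$, move them apart with their sum fixed until one reaches $x_0$. By convexity, the left side does not decrease. We may thus assume that at most one $x_i$ is below $x_0$. If there is none, Jensen's inequality gives \eqref{cycle}. If there is one, call it $-y$. Jensen's inequality bounds the sum by $\phi(-y)+(l-1)\phi(y/(l-1))$, which is at most $l$ by \eqref{slope}.

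This reduction is the standard argument for half-convex functions, and inequalities of the type \eqref{cycle} belong to the literature on elementary inequalities \citep{cirtoaje}. We claim no novelty for \eqref{cycle} itself. Its statistical form is the following lemma.

\begin{lem}\label{moment}
If a square table $\nu$ satisfies ME, then $\E_\nu[\{1+\tanh(\beta u_{X_1}-\beta u_{X_2})\}^{1/C(\gamma)}]\le1$ for every $\beta$. If it satisfies MH, then $\E_\nu[\{1+\tanh(a_{X_1}-a_{X_2})\}^{1/C_r}]\le1$ for every $a\in\mathbb R^r$.
\end{lem}

We apply \eqref{dual} to $\ell/C(\gamma)$ and to $\ell/C_r$, and use \eqref{cond}. Both constants are at least one, and the tables of Lemma \ref{lower} give equality. This yields our first theorem.

\begin{thm}\label{thm1}
Every $r\times r$ table satisfies
\[
 G^2(\Sy|\OQS)\le C(\gamma)\,G^2(\ME),\qquad G^2(\Sy|\QS)\le C_r\,G^2(\MH).
\]
Both constants are attained. In particular, $\Ro=C(\gamma)$ and $\Rn=C_r$ when $T=2$.
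\end{thm}

\subsection{Lower bound for the conditional statistic}

Let $\kappa=1.524\ldots$ be the solution of $\kappa\log\cosh(1/\kappa)=1-\log2$, or equivalently of $\{1+\tanh(1/\kappa)\}^\kappa=2$. It is unique because $x^{-1}\log\cosh x$ increases from $0$ to $1$ on $(0,\infty)$. We claim that
\begin{equation}\label{rev}
 \log(1+y)\le\kappa\log\{1+\tanh(y/\kappa)\}\qquad(-1<y\le1).
\end{equation}
The right side minus the left side vanishes at $0$ and $1$, and its derivative is $y/(1+y)-\tanh(y/\kappa)$. For $y<0$, this is negative because $y/(1+y)<y<\tanh(y/\kappa)$. For $y>0$, it has the sign of the concave function $\frac12\log(1+2y)-y/\kappa$, which is first positive and then negative. This proves \eqref{rev}.

By continuity, we may assume that $p$ is positive. The fitted table $\nu$ under MH is then positive, and the Lagrange equations give $p_{ij}/\nu_{ij}=a_0+a_i-a_j$ \citep{madansky}. Multiplying by $\nu_{ij}$ and summing gives $a_0=1$. Positivity at $(i,j)$ and $(j,i)$ gives $|a_i-a_j|<1$. Hence \eqref{rev} and \eqref{cond} show that
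\[
 d(\MH)=\E_p\log(1+a_{X_1}-a_{X_2})\le\kappa\{d(\Sy)-d(\QS)\}.
\]
The argument for ME and OQS is the same, with $a$ a multiple of $u$.

To see that $\kappa$ cannot be reduced, put $w=1/\{1-\tanh(1/\kappa)\}$. Give weight $w$ to the cell $(r,1)$ and weight one to each cell $(j,j+1)$, and normalize to obtain $p$. Using $\log(1+\tanh y)\le y$ on the cells $(j,j+1)$, we get
\[
 (w+r-1)\{d(\Sy)-d(\QS)\}\le\max_x\{w\log(1+\tanh x)-x\}=\frac{w\log2-1}{\kappa}.
\]
The maximum is attained at $x=1/\kappa$, and it is positive because $w>1$. For equally spaced scores and $r\ge3$, \eqref{dual} with $h=\log(1+u_{X_1}-u_{X_2})$ gives
\[
 (w+r-1)\,d(\ME)\ge w\log2+(r-1)\log\Bigl(1-\frac1{r-1}\Bigr)\longrightarrow w\log2-1\qquad(r\to\infty).
\]
Since $d(\MH)\ge d(\ME)$ and $d(\OQS)\ge d(\QS)$, this example serves for both decompositions. We obtain the following theorem.

\begin{thm}\label{thm2}
Every square table satisfies
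\[
 G^2(\ME)\le\kappa\,G^2(\Sy|\OQS),\qquad G^2(\MH)\le\kappa\,G^2(\Sy|\QS).
\]
In each inequality, $\kappa$ is the smallest constant that is valid for all $r$.
\end{thm}

\section{Inequalities for multi-way tables}\label{multi}

Section \ref{pairs} derives an explicit bound of order $T\log T$ for both decompositions. Sections \ref{info}--\ref{main} remove the logarithm for the ordinal decomposition and identify the leading constant.

\subsection{Reduction to pairs of responses}\label{pairs}

Write $P^{st}$ for the average of a distribution $P$ and its image under the exchange of positions $s$ and $t$. \citet[Theorem 1.9, blocks of size two]{bristiel} proved that every distribution $P$ on the permutations of $T$ objects satisfies
\[
 I(P:\text{uniform})\le\log_2(T!)\binom T2^{-1}\sum_{s<t}I(P:P^{st}).
\]
The inequality also holds on each set $A(\bm i)$, because labeling tied entries uniformly at random changes neither side. Averaging over these sets gives
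\[
 d(\Sy)\le\log_2(T!)\max_{s<t}I(p:p^{st}).
\]

If $\pi$ satisfies QS, then $\pi/\pi^{st}=1+\tanh(a_{X_s}-a_{X_t})$ with $a=(\lambda_s-\lambda_t)/2$. Every two-way margin of an MH table satisfies MH. Lemma \ref{moment} and \eqref{dual} therefore give
\[
 I(p:p^{st})\le I(p:\pi^{st})=I(p:\pi)+\E_p\log(\pi/\pi^{st})\le I(p:\pi)+C_r\,d(\MH).
\]
The same reasoning applies to OQS and ME. Taking the infimum over $\pi$ leads to the following theorem.

\begin{thm}\label{thm3}
Every $r^T$ table satisfies
\begin{align*}
 G^2(\Sy)&\le\log_2(T!)\,\{G^2(\QS)+C_r\,G^2(\MH)\},\\
 G^2(\Sy)&\le\log_2(T!)\,\{G^2(\OQS)+C(\gamma)\,G^2(\ME)\}.
\end{align*}
Thus $\Rn/C_r$ and $\Ro/C(\gamma)$ both lie between $\log_2\binom T{\lfloor T/2\rfloor}$ and $\log_2(T!)$.
\end{thm}

\subsection{Conditional distributions under the OQS model}\label{info}

We shall reveal the responses in a random order and apply the chain rule, a device familiar from the entropy proof of Bregman's theorem \citep{radhakrishnan}. The information gained at a step is controlled by the conditional mean difference between the two unrevealed responses with extreme $\beta_t$. At a small fraction of the steps, we reveal these two responses. The average of the differences so observed is a contrast that can be used in \eqref{dual}.

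From now on, $C=C(\gamma)$. Fix $\beta$, let $\ell$ be the corresponding function for OQS, and put
\[
 q=p^Se^\ell,\qquad D=I(p:q)=d(\Sy)-\E_p(\ell).
\]
By \eqref{cond}, $\inf_\beta D=d(\OQS)$. The tables $p$, $q$ and $p^S$ give the same mass to each $A(\bm i)$, and we discard the sets of mass zero.

For $V\subset\{1,\dots,T\}$, let $\mathcal F_V$ be the $\sigma$-field generated by $A(\bm X)$ and $(X_t)_{t\notin V}$. It determines the multiset of responses in $V$. Let $Q$ and $U$ be the conditional distributions of $(X_t)_{t\in V}$ given $\mathcal F_V$ under $q$ and $p^S$. Thus $U$ is uniform on the arrangements of the multiset. If $\bm x'$ is obtained from $\bm x$ by exchanging positions $s,t\in V$, then
\begin{equation}\label{swap}
 Q(\bm x)/Q(\bm x')=\exp\{(\beta_s-\beta_t)(u_{x_s}-u_{x_t})\}.
\end{equation}
For $B\subset V$, let $Q_B$ and $U_B$ be the margins on $B$, and put $K_V(B)=I(Q_B:U_B)$. Every one-way margin $U_t$ is the empirical distribution of the multiset, which equals $\bar Q=(\#V)^{-1}\sum_{t\in V}Q_t$.

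Suppose that $\#V\ge2$. Choose, by a fixed rule, distinct positions $t^+,t^-\in V$ at which $\beta_t$ is largest and smallest in $V$. Define
\begin{gather*}
 b=\beta_{t^+}-\beta_{t^-},\qquad c=\min(1,2b),\qquad Z=u_{X_{t^+}}-u_{X_{t^-}},\\
 Y_V=cZ,\qquad \eta_V=\E_Q(Y_V),\qquad L_V=C\log(1+\eta_V).
\end{gather*}
By \eqref{swap} and the concavity of $\tanh$ on $[0,\infty)$,
\[
 \E_Q(Z)=\E_Q\{|Z|\tanh(b|Z|/2)\}\ge\tanh(b/2)\E_Q(Z^2)\ge c\tanh(1/4)\E_Q(Z^2).
\]
Hence $0\le\eta_V\le1$ and $\E_Q(Y_V^2)\le5\eta_V$. Pairing $\bm x$ with $\bm x'$ in \eqref{swap} also shows that $Q_s$ is stochastically at least as large as $Q_t$ whenever $\beta_s\ge\beta_t$. In particular,
\begin{equation}\label{range}
 |\E_Q(u_{X_s}-u_{X_t})|\le\E_Q(Z)\qquad(s,t\in V).
\end{equation}

Consider first the case $b<1/2$. The divergence $I(Q_s:Q_t)$ is at most the divergence between $Q$ and its image under the exchange of $s$ and $t$. By \eqref{swap} and \eqref{range}, the latter is
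\[
 (\beta_s-\beta_t)\E_Q(u_{X_s}-u_{X_t})\le b\,\E_Q(Z)=\eta_V/2\le L_V .
\]
Convexity in the second argument then gives $K_V(\{s\})\le L_V$ for every $s\in V$.

Consider next the case $b\ge1/2$, so that $c=1$. Let $\omega$ be uniform on $(0,1)$ and let $X_t^*$ be the $\omega$-quantile of $Q_t$. Then $X^*_{t^-}\le X_t^*\le X^*_{t^+}$ for all $t\in V$. The nonnegative integer $J=X^*_{t^+}-X^*_{t^-}$ satisfies $\gamma\E(J)\le\eta_V$. The convex function $(1+\gamma j)^C$ agrees with $1+j$ at $j=0$ and $j=1$, so it is at least $1+j$ at all nonnegative integers. Thus
\begin{equation}\label{J}
 \E\log(1+J)\le C\,\E\log(1+\gamma J)\le L_V .
\end{equation}
Let $\tau$ be uniform on $V$ and independent of $\omega$. The average of $K_V(\{t\})$ over $V$ is the mutual information between $\tau$ and $X^*_\tau$. By independence, this is at most their conditional mutual information given $\omega$. Given $\omega$, the variable $X_\tau^*$ takes at most $1+J$ values. The average is therefore at most $L_V$ by \eqref{J}.

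For an individual position, note that $Q_t/\bar Q\le T$ and that $y\log y\le2(y-1)_+\log T$ on $[0,T]$. The total variation distance between $Q_t$ and $\bar Q$ is at most $\Pr(J\ge1)$, which is at most $L_V/\log2$ by \eqref{J}. Hence $K_V(\{t\})\le3L_V\log T$. This bound also holds in the first case.

Finally, let $V'=V\setminus\{t^+\}$. The chain rule gives
\[
 K_V(\{t^+,t^-\})=K_V(\{t^+\})+\E_QK_{V'}(\{t^-\}).
\]
The last term is zero if $\#V'=1$. Otherwise, the weight $c$ for $V'$ does not exceed that for $V$, so $\E_Q(\eta_{V'})=\E_Q(Y_{V'})\le\eta_V$ by \eqref{range}. Jensen's inequality gives $\E_Q(L_{V'})\le L_V$. We collect these results in a lemma.

\begin{lem}\label{step}
If $\#V\ge2$, then $\E_Q(Y_V^2)\le5\eta_V$ and
\[
 \frac1{\#V}\sum_{t\in V}K_V(\{t\})\le L_V,\qquad K_V(\{t^+,t^-\})\le6L_V\log T .
\]
\end{lem}

\subsection{Comparison with the observed table}

A \textit{schedule} is a sequence of blocks $B_1,B_2,\dots$ constructed as follows. Start with $V_1=\{1,\dots,T\}$. While $\#V_k\ge2$, take $B_k$ to be either one position of $V_k$ or its extreme pair $\{t^+,t^-\}$, and set $V_{k+1}=V_k\setminus B_k$. Let $\mathcal P$ be the set of steps at which a pair is taken. In this subsection the schedule is fixed and does not depend on $\bm X$.

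Given $\mathcal F_{V_k}$, let $P_{B_k}$, $Q_{B_k}$ and $U_{B_k}$ be the distributions of the $k$th block under $p$, $q$ and $p^S$, and put $D_k=I(P_{B_k}:Q_{B_k})$. A single remaining response is determined by the others and $A(\bm X)$. The chain rule therefore gives
\begin{equation}\label{chain}
 \ell=\sum_k\log\frac{Q_{B_k}}{U_{B_k}},\qquad \sum_k\E_p(D_k)=D .
\end{equation}

Let $0<\epsilon\le1$. A block has at most two positions, so $y=Q_{B_k}/U_{B_k}\le T^2$. On $[0,T^2]$,
\[
 y^{1+\epsilon}-1-(1+\epsilon)(y-1)\le\epsilon(1+\epsilon)T^{2\epsilon}(y\log y-y+1),
\]
because both sides vanish with their derivatives at $y=1$ and their second derivatives are ordered. Taking expectations under $U_{B_k}$ shows that
\[
 \log\E_{Q_{B_k}}(y^\epsilon)\le\epsilon(1+\epsilon)T^{2\epsilon}K_{V_k}(B_k).
\]
Apply \eqref{gibbs} with $h=\epsilon\log y$ and sum over $k$. By \eqref{chain},
\begin{equation}\label{transfer}
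 d(\Sy)\le\Bigl(1+\frac1\epsilon\Bigr)D+(1+\epsilon)T^{2\epsilon}\,\E_p\sum_kK_{V_k}(B_k).
\end{equation}

We next relate the pair steps to $d(\ME)$. Let $0<\delta\le1/12$ and $M=\#\mathcal P+36/\delta^2$. Write $Y_k=Y_{V_k}$, $\eta_k=\eta_{V_k}$ and $\xi_k=\E_p(Y_k\mid\mathcal F_{V_k})$, and put
\[
 \bar Y=\frac1M\sum_{k\in\mathcal P}Y_k,\qquad
 \bar\eta=\frac1M\sum_{k\in\mathcal P}\eta_k,\qquad W=\bar Y-\bar\eta .
\]
For $k\in\mathcal P$, the variable $Y_k$ is a function of the $k$th block and $|Y_k|\le1$. We have
\[
 \xi_k\ge(1-\delta)\eta_k-\frac{5D_k}\delta,\qquad
 \E_p(Y_k^2\mid\mathcal F_{V_k})\le9\eta_k+D_k,\qquad
 (\xi_k-\eta_k)^2\le2D_k .
\]
The first two follow from \eqref{gibbs} and the second moment bound in Lemma \ref{step}. For the first, take $h=-\delta Y_k/5$ and use $e^h\le1+h+h^2$. For the second, take $h=Y_k^2$ and use $e^h\le1+1.8h$. The third is Pinsker's inequality.

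The variables $Y_k-\xi_k$, $k\in\mathcal P$, are martingale differences under $p$. Split $Y_k-\eta_k$ into $Y_k-\xi_k$ and $\xi_k-\eta_k$, and apply the Cauchy--Schwarz inequality to the sum of the latter terms. Using \eqref{chain}, we obtain
\begin{equation}\label{W}
 \E_p(W)\ge-\delta\E_p(\bar\eta)-\frac{5D}{\delta M},\qquad
 \E_p(W^2)\le\frac{2\{9M\E_p(\bar\eta)+D\}}{M^2}+\frac{4D}M
 \le\frac{18\E_p(\bar\eta)+6D}{M}.
\end{equation}

Put $\theta=1-\delta$ and $z=\theta W/(1+\theta\bar\eta)$, so that $1+\theta\bar Y=(1+\theta\bar\eta)(1+z)$. Since $|\bar Y|\le1$ and $0\le\bar\eta\le1$,
\[
 \frac{z^2}{1+z}\le\frac{W^2}\delta,\qquad
 z\ge\theta W-\bar\eta|W|\ge\theta W-\delta\bar\eta-\frac{W^2}\delta .
\]
The inequality $\log(1+z)\ge z-z^2/(1+z)$ now gives
\[
 \log(1+\theta\bar Y)\ge\theta\log(1+\bar\eta)+\theta W-\delta\bar\eta-\frac{2W^2}\delta .
\]
The variable $\bar Y$ is a contrast in $u_{X_1},\dots,u_{X_T}$ with nonrandom coefficients, so it has mean zero under every ME table. By \eqref{dual}, the $p$-expectation of the left side is at most $d(\ME)$. From \eqref{W} and $36/(\delta M)\le\delta$,
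\[
 d(\ME)\ge\theta\E_p\log(1+\bar\eta)-3\delta\E_p(\bar\eta)-\frac{17D}{\delta M}
 \ge(1-6\delta)\E_p\log(1+\bar\eta)-\frac{17D}{\delta M},
\]
where we used $\bar\eta\le\frac32\log(1+\bar\eta)$. By concavity, $\sum_{k\in\mathcal P}\log(1+\eta_k)\le M\log(1+\bar\eta)$. We arrive at the following lemma.

\begin{lem}\label{audit}
For every schedule and every $0<\delta\le1/12$,
\[
 \E_p\sum_{k\in\mathcal P}L_{V_k}\le\frac{C}{1-6\delta}
 \Bigl\{\Bigl(\#\mathcal P+\frac{36}{\delta^2}\Bigr)d(\ME)+\frac{17D}\delta\Bigr\}.
\]
\end{lem}

\subsection{The leading constant}\label{main}

We now draw the schedule at random, independently of $\bm X$. At each step, take the extreme pair with probability $\rho\in(0,1)$, and otherwise take a uniformly chosen position of $V_k$. Let $\mathbb E$ denote expectation over both the schedule and $\bm X\sim p$.

Condition on $\bm X$ and the first $k-1$ blocks, and suppose that $\#V_k\ge2$. By Lemma \ref{step}, the conditional mean of $K_{V_k}(B_k)$ is at most $(1+6\rho\log T)L_{V_k}$. The conditional probability that $k\in\mathcal P$ is $\rho$. There are fewer than $T$ steps, so
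\[
 \mathbb E\sum_kK_{V_k}(B_k)\le\frac{1+6\rho\log T}{\rho}\,
 \mathbb E\sum_{k\in\mathcal P}L_{V_k},\qquad \mathbb E(\#\mathcal P)\le\rho T .
\]
Averaging \eqref{transfer} and Lemma \ref{audit} over the schedule gives
\[
 d(\Sy)\le HC\Bigl(T+\frac{36}{\rho\delta^2}\Bigr)d(\ME)
 +\Bigl(1+\frac1\epsilon+\frac{17HC}{\rho\delta}\Bigr)D,\qquad
 H=\frac{(1+\epsilon)T^{2\epsilon}(1+6\rho\log T)}{1-6\delta}.
\]
Choose $\epsilon=T^{-1/2}$, $\rho=T^{-1/4}$ and $\delta=T^{-1/4}/12$. Then $H=1+O(T^{-1/4}\log T)$, $1/(\rho\delta^2)=144T^{3/4}$ and $1/(\rho\delta)=12T^{1/2}$. None of these depends on $\beta$, so we may replace $D$ by its infimum $d(\OQS)$. For the lower bound, we use Lemma \ref{lower} and $N\ge2^T/(T+1)$. Since $C\ge1$, this proves the main theorem.

\begin{thm}\label{thm4}
There is an absolute constant $c_0$ such that, for all $r,T\ge2$ and all strictly increasing scores, every $r^T$ table satisfies
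\[
 G^2(\Sy)\le C(\gamma)\Bigl\{\bigl(T+c_0T^{3/4}\log T\bigr)G^2(\ME)+c_0\sqrt T\,G^2(\OQS)\Bigr\}.
\]
Moreover,
\[
 T-\log_2(T+1)\le\frac{\Ro}{C(\gamma)}\le T+2c_0T^{3/4}\log T .
\]
In particular, $\Ro/\{TC(\gamma)\}\to1$ as $T\to\infty$, uniformly in $r$ and the scores.
\end{thm}

\section{Examples}\label{exa}

\subsection{Example 1}

\citet{okahara} analyzed a $3^3$ table from a crossover trial for dysmenorrhea with equally spaced scores. They reported $G^2(\Sy)=69.00$, $G^2(\OQS)=10.35$ and $G^2(\ME)=44.81$, which give a ratio of $1.25$. By Theorem \ref{thm3}, the largest ratio for this format lies between $2.70$ and $4.42$.

Such discrepancies need not disappear as the sample grows. The first table of Lemma \ref{lower} is a limit of positive OQS distributions. By continuity and the strong law of large numbers, there are positive OQS distributions under which the ratio converges almost surely to a limit as close as we wish to $C(\gamma)\log_2N$. This exceeds one unless $r=T=2$. Thus the hypothesis of symmetry in \eqref{sep} cannot be dropped, even when OQS is true.

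\subsection{Example 2}

Consider the $4\times4$ table with $n_{12}=n_{23}=n_{34}=4$ and all other counts zero. The calculation in Section \ref{pre} gives Table \ref{tab}. With the usual chi-squared critical values, QS and MH are both accepted and S is rejected, although the sum of the two component statistics is well below the critical value for S. The ratio is $C_4=2.409$, and Theorem \ref{thm1} shows that no $4\times4$ table has a larger one. For scales with $5$, $7$ and $11$ points, the largest ratios are $3.106$, $4.497$ and $7.273$.

\begin{table}[htbp]
\centering
\caption{Likelihood ratio statistics for an extremal $4\times4$ table\label{tab}}
\vspace{2mm}
\begin{tabular}{cccc}
\toprule
Model & $G^2$ & Degrees of freedom & 5\% critical value\\
\midrule
S  & $24\log2=16.64$    & 6 & 12.59\\
QS & $0$                & 3 & 7.81\\
MH & $24\log(4/3)=6.90$ & 3 & 7.81\\
\bottomrule
\end{tabular}
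\end{table}

\section{Concluding remarks with discussions}\label{fin}

We have quantified two decompositions of symmetry without assuming that symmetry holds. For square tables, Theorems \ref{thm1} and \ref{thm2} give
\[
 \kappa^{-1}G^2(\MH)\le G^2(\Sy|\QS)\le C_r\,G^2(\MH),
\]
together with the ordinal analogue. For large multi-way tables with equally spaced scores, Theorem \ref{thm4} shows that the largest ratio is about $rT\log2$. A table with a single occupied cell attains it to first order. The reason is that ME can offset a consistent shift of one category by placing a little probability on a large shift in the opposite direction, even if that shift was never observed. Since $\gamma\le1/(r-1)$, equal spacing minimizes the worst-case loss, exactly for $T=2$ and to first order for large $T$.

Three questions remain. First, we have not determined $\Ro$ exactly for fixed $T\ge3$; the value in Lemma \ref{lower} is a natural candidate. Second, our upper and lower bounds for $\Rn$ differ by a factor of order $\log T$. The proof of Theorem \ref{thm4} uses the stochastic ordering of the margins, which QS does not provide. Third, we have treated only the log-linear member of the $f$-divergence family of \citet{kateri} and \citet{okahara}. The latter authors observed a ratio of one for the Pearsonian member in all their computations, and it would be useful to know how the constant varies between these two models.

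\end{document}
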